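# OPTIMALITY CONDITIONS FOR THE AVERAGE COST PROBLEM FOR DIFFUSIONS WITHOUT UNIFORM STABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nondegenerate, nonexplosive diffusion with controlled drift, we show that a stable stationary control is optimal among stable stationary controls if and only if it satisfies Kushner's pointwise condition and a condition at infinity. Neither uniform stability nor a near-monotone cost is assumed. When the controlled drift is bounded relative to the noise, the condition at infinity is superfluous if the return cost $S$ of the single control being tested satisfies $E\Phi(S)<\infty$ for a convex increasing $\Phi$ with $\int^\infty s^{-2}\log\Phi(s)\,ds=\infty$. Examples in the plane show that this integral test is sharp among smooth, convex, log-concave $\Phi$.

## 1. Introduction

Kushner [1, Theorem 6.1] proved that a stationary control is optimal for the average cost per unit time problem exactly when it minimizes the Hamiltonian formed from its own auxiliary function $V^u(\cdot)$. He assumed two Liapunov inequalities, uniformly over all controls. This paper removes both. The main results are Theorems 5.2 (a necessary and sufficient condition, with an added condition at infinity), 6.1 (the pointwise condition alone is necessary and sufficient under (A4) and (A5) below), 6.2 (the same in one dimension for bounded costs, without (A4) or (A5)), and 7.1 (sharpness of (A5)).

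The model is

$$dx(t)=[f(x(t))+b^u(x(t))]\,dt+\sigma(x(t))\,dw(t),\qquad x(0)=x\in R^r,\tag{1.1}$$

where $b^u(x)=b(x,u(x))$. The running cost is $k^u(x)=k(x,u(x))$. Three conditions are used throughout.

**(A1)** $\sigma(\cdot)$ is a continuous $r\times r$ matrix valued function, and each $\sigma(x)$ is invertible.

**(A2)** $f,b,k$ are Borel and $k\ge0$. The admissible controls form a family of Borel maps from $R^r$ to a metric space $\mathscr U$. If $u,v$ are admissible and $A$ is a Borel set, then the control equal to $v$ on $A$ and to $u$ off $A$ is admissible. For admissible $u$, the functions $f,b^u,k^u$ are bounded on bounded sets.

**(A3)** The solution to (1.1) does not explode under any admissible control.

Let $\mathscr L^u$ be the generator of (1.1). Let $G$ be a closed ball centered at the origin, and $\tau$ its hitting time. We abbreviate $\int c(x(t))\,dt$ to $\int c\,dt$. An admissible $u$ is called *stable* if

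$$h^u(x)\equiv E^u_x\int_0^\tau(1+k^u)\,dt<\infty\quad\text{for all }x .$$

It then has a unique invariant probability measure $\mu_u$, and its average cost is

$$\theta(u)=\int k^u\,d\mu_u<\infty .\tag{1.2}$$

A stable $u$ is called *optimal* if $\theta(u)\le\theta(v)$ for every stable $v$.

For stable $u$, the auxiliary function is the solution, unique up to a constant, of

$$\mathscr L^uV^u+k^u=\theta(u),\qquad V^u(x)=E^u_x\Big[\int_0^\tau(k^u-\theta(u))\,dt+V^u(x(\tau))\Big].\tag{1.3}$$

Kushner's condition is

$$e^{u,v}\equiv k^u-k^v+\nabla V^u\cdot(b^u-b^v)\le0\quad\text{a.e., for each admissible }v.\tag{1.4}$$

To see what is at issue, note that

$$\mathscr L^vV^u=\theta(u)-k^v-e^{u,v}.\tag{1.5}$$

If the left side had $\mu_v$-integral zero, (1.4) would give $\theta(u)\le\theta(v)$. But the growth of $V^u$ is governed by $u$, and may be too fast for $v$. Set $T_s=\inf\{t:V^u(x(t))\ge s\}$. By Theorem 5.2, the missing condition is exactly

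$$\liminf_{s\to\infty}\,s\,P^v_x\{T_s<\tau\}=0\quad\text{for all $x$ and all stable }v.\tag{1.6}$$

By Theorem 6.1, (1.6) is automatic if $u$ satisfies the next two conditions. They do not require any other control to be stable.

**(A4)** For each stable $v$ there is a constant $C_v$ with $|\sigma^{-1}(b^v-b^u)|^2\le C_v(1+k^v)$.

**(A5)** Put $S^u=\int_0^\tau(k^u-\theta(u))^+dt$. For some choice of $G$, there is a convex nondecreasing $\Phi:[0,\infty)\to[1,\infty)$ such that $E^u_x\Phi(S^u)<\infty$ for all $x$, and

$$\int_1^\infty\frac{\log\Phi(s)}{s^2}\,ds=\infty.\tag{1.7}$$

If $\Phi(s)=\exp[s/(\log s)^\gamma]$ for large $s$, then (1.7) holds for $\gamma\le1$, while Theorem 7.1 gives a counterexample for each $\gamma>1$.

For comparison, all Borel controls are admissible in [1], and the hypotheses there are as follows.

- (K1) $\sigma$ is bounded, uniformly continuous and uniformly positive definite.
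- (K2) $\mathscr U$ is compact and convex and contains $0$; $f$ is locally bounded; $b,k$ are bounded and continuous in the control; and $b(x,0)=0$.
- (K3) The sets $\{(b(x,\alpha),k(x,\alpha)):\alpha\in\mathscr U\}$ are convex and compact.
- (K4) Some nonnegative $C^2$ function $W$, tending to infinity at infinity, has $\mathscr L^vW\le-\varepsilon<0$ off a fixed compact set, for all $v$.
- (K5) $\mathscr L^vW^2\le c_1-c_2W$ for all $v$, with $c_1,c_2>0$.

**Remark.** Under (K1) and (K2) we can make $k\ge0$ by adding a constant. Then (A4) is automatic, and (A5) holds whenever $\tau$ has an exponential moment under $u$. For example, take $dx=u\,dt+dw$ with $|u|\le1$ and any bounded cost. Here (K4) fails, but Theorem 6.1 applies to every $u$ with $x\cdot u(x)\le-\delta|x|$ for large $|x|$ and some $\delta>0$.

After [1], the theory was developed under uniform stability or for near-monotone costs (Borkar and Ghosh [2]; Arapostathis, Borkar and Ghosh [3, Chapter 3]), and under a combination of the two (Arapostathis, Biswas and Pang [4]). When uniform stability is absent, those results describe optimal controls through a Bellman equation which contains the unknown optimal value. The closest work to ours is Arapostathis [5, Theorem 1.1]. For locally Lipschitz data of linear growth, it asserts in effect that (1.4) is sufficient when $k$ is bounded and

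$$\theta(u)<\liminf_{|x|\to\infty}\inf_\alpha k(x,\alpha).\tag{1.8}$$

Theorem 7.1 disproves this for $r=2$. Theorems 6.1 and 6.2 establish sufficiency under their own hypotheses, and they do not use (1.8).

Our comparison class consists of the stable stationary controls. In the setting of [1], this is every control. Under (1.8) and the regularity assumptions of [3], optimality in our sense is the same as optimality among all nonanticipative controls [3, Chapter 3]. Existence of an optimal control is not treated here.

Several ideas have earlier sources. Freezing the control outside a ball is used in [4] and [5]. The form of (1.6) comes from the uniform integrability test of Azéma, Gundy and Yor [6]. The mechanism in Section 7, a long delay which can be postponed indefinitely, occurs in the countable state example of Fisher and Ross [7]. The time dependent Liapunov function used there is in the spirit of Douc, Fort and Guillin [8].

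Sections 2, 3 and 4 collect what is needed on the process, the invariant measure and $V^u$. Sections 5 and 6 contain the optimality conditions, and Section 7 the examples.

## 2. The Controlled Process

Under (A1)–(A3), the martingale problem for (1.1) is well posed, and its solution is a strong Markov and strong Feller process [9, Chapters 7 and 10]. For admissible $u,v$, put $\xi=\sigma^{-1}(b^v-b^u)$. By Girsanov's theorem, on the $\sigma$-algebra of the path up to time $t$,

$$dP^v_x=e^{\zeta(t)}dP^u_x,\qquad \zeta(t)=\int_0^t\xi\cdot dw^v+\frac12\int_0^t|\xi|^2ds,\tag{2.1}$$

where $w^v$ is the Wiener process in (1.1) under $P_x^v$.

Fix $p>r$. Itô's formula holds for functions in $W^{2,p}_{loc}$, and the process spends no time in Lebesgue null sets [10, Chapter 2]. In a ball or a spherical shell, the Dirichlet problem for $\mathscr L^vg=-c$, with bounded $c$ and continuous boundary data, has a unique solution in $W^{2,p}_{loc}$ which is continuous up to the boundary [11, Corollary 9.18]. It has the usual stochastic representation. We also use the strong maximum principle, the interior $W^{2,p}$ estimate and Harnack's inequality [11, Theorems 9.6 and 9.11, Corollary 9.25].

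Write $\Gamma=\partial G$ and $\lambda_N=\inf\{t:|x(t)|\ge N\}$. The value of $C$ can change from line to line.

**Lemma 2.1.** *Assume (A1)–(A3). Let $c\ge0$ be Borel and locally bounded, and let $\phi\ge0$ be continuous on $\Gamma$. Suppose that, for each $x\notin G$, $\tau<\infty$ $P_x^v$-a.s. and*

$$g(x)=E^v_x\Big[\int_0^\tau c\,dt+\phi(x(\tau))\Big]<\infty .$$

*Then $g\in W^{2,p}_{loc}(R^r-G)$, $\mathscr L^vg=-c$ there, and $g$ takes the boundary values $\phi$ continuously.*

**Proof.** Let $g_N$ solve the equation in the shell between $\Gamma$ and $\{|x|=N\}$, with data $\phi$ on $\Gamma$ and $0$ on the outer sphere. Then $g_N\uparrow g$. For $N'>N$, the difference $g_{N'}-g_N$ is a nonnegative solution of the homogeneous equation in the smaller shell, and it vanishes on $\Gamma$. Harnack's inequality makes the convergence locally uniform off $G$, and the maximum principle makes it uniform near $\Gamma$. The interior estimate gives convergence in $W^{2,p}_{loc}$. Q.E.D.

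## 3. Cycles and the Invariant Measure

Let $G_1$ be the closed ball with the same center as $G$ and twice its radius, and let $\Gamma_1=\partial G_1$. Let $\tau'$ be the hitting time of $\Gamma_1$, and $\tau''$ the first time after $\tau'$ at which the process is in $G$. For a path starting on $\Gamma$, we call $[0,\tau'']$ a *cycle*.

Let $v$ be stable. By Lemma 2.1, $h^v$ is continuous, so $E^v_x\int_0^{\tau''}(1+k^v)\,dt$ is bounded on $\Gamma$. Each cycle visits a given smaller ball with probability bounded away from zero. Consequently, stability does not depend on the choice of $G$.

Set $\Pi_v(x,A)=P^v_x\{x(\tau'')\in A\}$. Harnack's inequality in the interior of $G_1$ gives a $\delta>0$ with $\Pi_v(x,\cdot)\ge\delta\,\Pi_v(x',\cdot)$ for $x,x'\in\Gamma$. Thus $\Pi_v$ has a unique invariant probability $\nu_v$, and $\Pi_v^n(x,\cdot)\to\nu_v$ in variation at a geometric rate, uniformly on $\Gamma$.

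By Khasminskii's theorem ([12]; see also [1, Theorem 3.1]), the diffusion has a unique invariant probability $\mu_v$, and for Borel $c\ge0$,

$$\int c\,d\mu_v=\frac{E^v_{\nu_v}\int_0^{\tau''}c\,dt}{E^v_{\nu_v}\tau''}.\tag{3.1}$$

This holds for every $G$. Taking $G$ large and using the strong maximum principle, we see that $\mu_v$ has the same null sets as Lebesgue measure.

**Lemma 3.1.** *Assume (A1)–(A3), and let $v$ be stable. Let $\phi$ be continuous, and let $c$ be Borel and locally bounded, with $c\le C(1+k^v)$ a.e. Put $T_s^\phi=\inf\{t:\phi(x(t))\ge s\}$. Suppose that, for every $x$, the process $\phi(x(t))+\int_0^tc\,ds$ is a $P^v_x$ local submartingale, and*

$$\liminf_{s\to\infty}s\,P^v_x\{T_s^\phi<\tau\}=0.\tag{3.2}$$

*Then $\int c\,d\mu_v\ge0$. Condition (3.2) holds in particular if $\phi$ is bounded above.*

**Proof.** Fix $x\in\Gamma_1$ and $s>\max_{G_1}\phi$. Stop the submartingale at $\tau\wedge T_s^\phi\wedge\lambda_N$. The stopped value of $\phi$ is at most $s$, and $\int_0^\tau c^+dt$ is integrable. Letting $N\to\infty$, Fatou's lemma gives

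$$\phi(x)\le E^v_x[\phi(x(\tau));\,\tau<T_s^\phi]+sP^v_x\{T^\phi_s<\tau\}+E^v_x\int_0^{\tau\wedge T^\phi_s}c\,dt .$$

The path on $[0,\tau]$ is compact, so a.s. $T_s^\phi>\tau$ for all large $s$. Let $s\to\infty$ along a sequence given by (3.2). We obtain

$$\phi(x)\le E^v_x\Big[\phi(x(\tau))+\int_0^\tau c\,dt\Big].$$

For $x\in\Gamma$, the same inequality holds with $\tau'$ in place of $\tau$, since $\phi$ and $c$ are bounded on $G_1$. Hence it holds over a full cycle. Integrate it with respect to $\nu_v$. The $\phi$ terms cancel, and (3.1) gives the result. Q.E.D.

## 4. The Auxiliary Function $V^u(\cdot)$

The construction is the cycle series of [1, Section 5]. We also need its continuity in the running cost.

**Lemma 4.1.** *Assume (A1)–(A3), and let $u$ be stable. Let $c$ be Borel, with $|c|\le C(1+k^u)$ and $\int c\,d\mu_u=0$. There is a $g\in W^{2,p}_{loc}(R^r)$, unique up to a constant, such that*

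$$\mathscr L^ug=-c,\qquad g(x)=E^u_x\Big[\int_0^\tau c\,dt+g(x(\tau))\Big].\tag{4.1}$$

*The same $g$ satisfies (4.1) for every $G$. If functions $c_n$ of this kind are uniformly bounded and tend to zero pointwise, then the corresponding $g_n$ can be chosen to tend to zero locally uniformly.*

**Proof.** The function $\gamma(x)=E^u_x\int_0^{\tau''}c\,dt$ is continuous on $\Gamma$, and it has $\nu_u$-mean zero by (3.1). So $\phi=\sum_{j\ge0}\Pi_u^j\gamma$ converges uniformly, $\phi=\gamma+\Pi_u\phi$, and $\sup|\phi|\le C\sup|\gamma|$. Define

$$g_{\rm out}(x)=E^u_x\Big[\int_0^\tau c\,dt+\phi(x(\tau))\Big],\qquad g_{\rm in}(x)=E^u_x\Big[\int_0^{\tau'}c\,dt+g_{\rm out}(x(\tau'))\Big],$$

off the interior of $G$ and on $G_1$, respectively. Both solve $\mathscr L^ug=-c$. They agree on $\Gamma$ and on $\Gamma_1$, and hence on the shell between. Together they define $g$.

The difference of two solutions of (4.1) attains its maximum on $G$, so it is constant. By the strong Markov property, (4.1) passes to every larger ball. Uniqueness then shows that $g$ does not depend on $G$.

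For the last assertion, put $\bar c_n=\sup_{j\ge n}|c_j|$. The functions $E_x^u\int_0^\tau\bar c_n\,dt$ on $R^r$ and $E_x^u\int_0^{\tau'}\bar c_n\,dt$ on $G_1$ are continuous and decrease to zero. By Dini's theorem they do so locally uniformly. The construction now gives $g_n\to0$ locally uniformly. Q.E.D.

The choice $c=k^u-\theta(u)$ gives $V^u$. Under (K1)–(K5) this is the function of [1]. By Itô's formula, $\nabla V^u$ is the function denoted there by $\psi^u$.

## 5. The Maximum Principle with a Condition at Infinity

We first identify what (1.4) means by itself. For near-monotone costs, the sufficiency part of the next theorem is implicit in [5].

**Theorem 5.1.** *Assume (A1)–(A3), and let $u$ be stable. Every admissible $v$ which equals $u$ outside a bounded set is stable, and*

$$\theta(v)=\theta(u)-\int e^{u,v}d\mu_v.\tag{5.1}$$

*Condition (1.4) holds if and only if $\theta(u)\le\theta(v)$ for all such $v$.*

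**Proof.** Choose $G$ to contain the bounded set. Up to time $\tau$, the laws and costs under $u$ and $v$ coincide, so $v$ is stable. Since $e^{u,v}=0$ off $G$, (1.3) gives

$$V^u(x)=E^v_x\Big[\int_0^\tau(k^v-\theta(u)+e^{u,v})\,dt+V^u(x(\tau))\Big].$$

For $x\in\Gamma$, the same identity holds with $\tau'$ in place of $\tau$, by (1.5) and Itô's formula. Combine the two over a cycle and integrate with respect to $\nu_v$. This proves (5.1), and so (1.4) implies $\theta(u)\le\theta(v)$.

Conversely, suppose that $e^{u,v}>0$ on a bounded set $A$ of positive measure, for some admissible $v$. Let $\bar v=v$ on $A$ and $\bar v=u$ elsewhere. Since $\mu_{\bar v}(A)>0$, (5.1) gives $\theta(\bar v)<\theta(u)$. Q.E.D.

**Theorem 5.2.** *Assume (A1)–(A3). Let $u$ be stable, and fix $G$. The following are equivalent.*

(i) *$u$ is optimal.*

(ii) *(1.4) holds, and there is a constant $C$ such that $V^u\le C+h^v$ for every stable $v$.*

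(iii) *(1.4) and (1.6) hold.*

**Proof.** *(i) implies (ii).* Condition (1.4) follows from Theorem 5.1. Write $\theta=\theta(u)$, and let $v$ be stable. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ near $G$ and to $1$ off $G_1$. Set

$$F=1+\max_{G_1}V^u+\chi h^v .$$

Then $F\in W^{2,p}_{loc}(R^r)$, $F$ is bounded below, and $\mathscr L^vF=-1-k^v$ off $G_1$. It suffices to show that $V^u\le F$.

Suppose not. Then $V^u>F$ on some closed ball $B$, necessarily disjoint from $G_1$. We would like to use $v$ where $F<V^u$ and $u$ elsewhere, but that control need not be stable. So we first perturb $V^u$. Put

$$c_n=(1+\theta)\big(I_{\{|x|>n\}}-\delta_nI_B\big),\qquad \delta_n=\mu_u\{|x|>n\}/\mu_u(B).$$

These functions have $\mu_u$-mean zero, are uniformly bounded, and tend to zero pointwise. Let $g_n\to0$ be given by Lemma 4.1, and set $V_n=V^u+g_n$. Fix $n$ so large that $B\subset\{|x|\le n\}$, $V_n<F$ on $G_1$, and $V_n>F$ on $B$. Off $B$,

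$$\mathscr L^uV_n=\theta-k^u-(1+\theta)I_{\{|x|>n\}}.\tag{5.2}$$

For $|x|>n$ the right side is $-1-k^u$. Applying (4.1) with the ball of radius $n$, we see that $V_n$ is bounded below.

Let $D=\{F<V_n\}$. This set contains $B$ and is disjoint from $G_1$. Let $\bar v=v$ on $D$ and $\bar v=u$ off $D$. Put

$$M=\min(F,V_n),\qquad d=I_D\,\mathscr L^vF+I_{R^r-D}\,\mathscr L^uV_n .$$

The function $M$ is bounded below. By Tanaka's formula for $(V_n-F)^+(x(t))$, the process $M(x(t))-\int_0^td\,ds$ is a local supermartingale under $\bar v$. From (5.2), the equation for $F$, and $\theta\ge0$,

$$d=-1-k^{\bar v}\ \text{ for }|x|>n,\qquad d\le\theta-k^{\bar v}-I_D\ \text{ on }R^r .$$

The first relation bounds the expected integral of $1+k^{\bar v}$, up to the hitting time of $\{|x|\le n\}$, by $M(x)-\inf M$. Hence $\bar v$ is stable. The second allows us to apply Lemma 3.1 to $\bar v$, with $\phi=-M$ and $c=\theta-k^{\bar v}-I_D$. We get

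$$\theta(\bar v)\le\theta-\mu_{\bar v}(D)<\theta,$$

which contradicts (i).

*(ii) implies (iii).* On $\{T_s<\tau\}$ we have $h^v(x(T_s))\ge s-C$. By the strong Markov property,

$$(s-C)P^v_x\{T_s<\tau\}\le E^v_x\Big[\int_0^\tau(1+k^v)\,dt;\ T_s<\tau\Big].$$

The right side tends to zero by dominated convergence.

*(iii) implies (i).* By (1.5), Lemma 3.1 applies with $\phi=V^u$ and $c=k^v-\theta(u)+e^{u,v}$. For every stable $v$ it gives

$$\theta(v)\ge\theta(u)-\int e^{u,v}d\mu_v,\tag{5.3}$$

and the right side is at least $\theta(u)$. Q.E.D.

**Remark.** Theorem 5.2 contains [1, Theorem 6.1]. Under (K1)–(K5), with $G$ large, all controls are stable and $V^u\le C(1+W)$. Also,

$$E^v_xW^2(x(\tau\wedge T_s))\le W^2(x)+c_1E^v_x\tau .$$

Thus $P^v_x\{T_s<\tau\}=O(s^{-2})$, which gives (1.6).

## 6. Removal of the Condition at Infinity

The idea of the next theorem is the following. High levels of $V^u$ are very unlikely under $u$. A competitor can make them likely only by building up a large likelihood ratio, and for a stable competitor the logarithm of that ratio has an integrable maximum.

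**Theorem 6.1.** *Assume (A1)–(A3). Let $u$ be stable and satisfy (A4) and (A5). Then (1.6) holds. Consequently, $u$ is optimal if and only if $e^{u,v}\le0$ a.e. for each admissible $v$.*

**Proof.** Take $G$ and $\Phi$ as in (A5), and set $\psi=\log\Phi$. Normalize $V^u$ so that $\max_GV^u=0$. Fix $x$ and a stable $v$, and for $s\ge1$ write

$$p(s)=P^v_x\{T_s<\tau\},\qquad q(s)=P^u_x\{T_s<\tau\}.$$

Let $\mathscr C_{T_s}$ be the $\sigma$-algebra of the path up to $T_s$. By (1.3) and the strong Markov property, on $\{T_s<\tau\}$ we have

$$s\le V^u(x(T_s))\le E^u_x[S^u\mid\mathscr C_{T_s}].$$

Jensen's inequality gives

$$q(s)\le e^{-\psi(s)}E^u_x\Phi(S^u).\tag{6.1}$$

Let $\Xi=\sup_{t\le\tau}\zeta(t)$, with $\zeta$ as in (2.1). By (A4), $E^v_x\int_0^\tau|\xi|^2dt\le C_vh^v(x)<\infty$. Doob's inequality therefore gives $E^v_x\Xi<\infty$.

Split the event $\{T_s<\tau\}$ according to whether $\zeta(T_s)$ exceeds $\psi(s)/2$. Using (2.1) at time $T_s$, and then (6.1),

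$$p(s)\le P^v_x\{2\Xi>\psi(s)\}+e^{\psi(s)/2}q(s)\le P^v_x\{2\Xi>\psi(s)\}+Ce^{-\psi(s)/2}.$$

Since $\psi$ is continuous, nonnegative and nondecreasing,

$$\int_1^\infty p(s)\,d\psi(s)\le2E^v_x\Xi+2C<\infty.\tag{6.2}$$

On the other hand, by Fubini's theorem and (1.7),

$$\int_1^\infty\frac{d\psi(s)}s=\int_1^\infty\frac{\psi(s)-\psi(1)}{s^2}\,ds=\infty .$$

So $\liminf sp(s)>0$ would contradict (6.2). This proves (1.6), and Theorem 5.2 completes the proof. Q.E.D.

**Corollary.** *Assume the conditions of Theorem 6.1, and let $\varepsilon\ge0$. If $e^{u,v}\le\varepsilon$ a.e. for each admissible $v$, then $\theta(u)\le\theta(v)+\varepsilon$ for each stable $v$.*

**Proof.** The proof of (1.6) did not use (1.4). Lemma 3.1 still applies when $e^{u,v}$ is merely bounded above, so (5.3) holds. Q.E.D.

**Remark on the Corollary.** A computed control will seldom satisfy (1.4) exactly. The corollary bounds its loss by the largest violation of (1.4), and the bound does not require knowledge of the optimal value.

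On the line, no tail condition is needed for bounded costs.

**Theorem 6.2.** *Assume (A1)–(A3), with $r=1$ and $k$ bounded. A stable $u$ is optimal if and only if (1.4) holds.*

**Proof.** Necessity is in Theorem 5.1. For sufficiency, let $v$ be stable, and put

$$a=\sigma^2/2,\qquad s_v(x)=\exp\Big[-\int_0^x\frac{f+b^v}{a}\,dy\Big],\qquad m_v=\frac1{as_v}.$$

Then $m_v$ is integrable and is proportional to the density of $\mu_v$. Also $(\phi'/s_v)'=m_v\mathscr L^v\phi$. To the right of $G$, the classical formula for the expectation in (1.3) gives

$$(V^u)'(x)=s_u(x)\int_x^\infty(k^u-\theta(u))\,m_u\,dy .$$

With $U(x)=\int_x^\infty m_u\,dy$, it follows that $|(V^u)'|/s_v\le CUm_v/m_u$.

Suppose that $Um_v/m_u\ge\delta>0$ for all large $x$. Then $m_v\ge-\delta(\log U)'$ there. This is impossible, because $m_v$ is integrable and $U\to0$. So $(V^u)'/s_v\to0$ along some sequence $x_n\to\infty$, and likewise along some $x_n'\to-\infty$. By (1.5),

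$$\int_{x_n'}^{x_n}(\theta(u)-k^v-e^{u,v})\,m_v\,dy\to0 .$$

Since $e^{u,v}\le0$, we get $\theta(u)\le\theta(v)$. Q.E.D.

## 7. Sharpness of the Tail Condition

**Theorem 7.1.** *Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing. Suppose that, for large $s$, $\Phi$ is $C^2$ and convex, $\Phi'>0$, and $\log\Phi$ is concave. Suppose also that the integral in (1.7) is finite.*

*Then there is a problem with $r=2$, $\sigma=I$, $\mathscr U=[0,1]$, all Borel controls admissible, and smooth $f,b,k$ with $|f(x)|\le C(1+|x|^{2/3})$ and $k=k(x)\in[0,1]$, for which the control $u\equiv0$ has the following properties.*

(a) *(K1)–(K4) hold. Hence (A1)–(A4) hold and every control is stable.*

(b) *If $G$ is large enough, $E^u_x\Phi(S^u)\le E^u_x\Phi(\tau)<\infty$ for all $x$.*

(c) *(1.4) and (1.8) hold, and $V^u$ is smooth and bounded below.*

(d) *$u$ is not optimal.*

**Proof.** We use curvilinear coordinates $(Y,Z)$. For large $Y$, the drift of $Y$ is a negative constant, and its variance is large only where $Z$ is at least of order $\log\Phi(Y)$. The control acts on $Z$. The control $u$ keeps the process away from the region of large variance, and the competitor drives it there. We construct a bounded $k\ge0$; division by a constant then gives $k\le1$, and hence $S^u\le\tau$.

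*Step 1. The model.* Concavity of $\log\Phi$ and convergence of the integral imply $(\log\Phi)'\to0$. Replace $\Phi(s)$ by $[\Phi(s+s_0)/\Phi(s_0)]^2$ with $s_0$ large. This only strengthens (b). Now $\Phi$ is convex and $\psi=\log\Phi$ is concave on $[0,\infty)$, with $\psi(0)=0$ and $0<\psi'\le1$. Therefore

$$0\le\Phi''\le\Phi',\qquad\Phi'(t+s)\le\Phi'(t)\Phi(s),\qquad C^{-1}(1+s)^2\le\Phi(s)\le e^s.\tag{7.1}$$

Define $A_n$ by $4\psi(2A_n)=n$ for $n\ge1$, and put $A_n=0$ for $n\le0$. At most $4\psi(2s)$ of the numbers $A_1,A_2,\dots$ are $\le s$. Since $1/A_n=\int_{A_n}^\infty s^{-2}ds$, it follows that

$$\sum_{n\ge1}1/A_n<\infty.\tag{7.2}$$

Choose smooth functions on the line as follows.

- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $H$ is even, $0\le H''\le2$, and $H(y)=|y|$ for $|y|\ge1$.
- $\kappa$ has compact support in $(0,1/2)$, and $|\kappa'|\ge1$ on a nonempty open interval $J$.
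- $\bar m\ge0$ has compact support in $(1/2,1)$, and $\int\bar m=6$.

Put $m(z)=\sum_{n\ge1}\bar m(z-n)$ and $\Lambda=3+\max m$. Then $\Lambda\ge15$. For $y_0\ge2$, define

$$\rho_n(y)=|y|^{2/3}\omega(y/y_0)\,[1-\omega(y/A_n)],\qquad\eta(y,z)=\sum_{n\ge1}\rho_n(y)\,\kappa(z-n).$$

Each $\rho_n$ vanishes for $y\le y_0$, and $|\rho_n^{(j)}(y)|\le C_jy^{2/3-j}$ for $y\ge y_0$, with $C_j$ independent of $n$ and $y_0$. Fix $y_0$ so large that $|\eta_y|\le1/2$. The equations

$$x_1=Y+\eta(Y,Z),\qquad x_2=Z$$

then define smooth global coordinates, with $|Y|/2\le|x_1|\le3|Y|/2$. Differentiating in $x$ gives $\partial_1Y=1/(1+\eta_y)$ and

$$|\nabla Y|^2=\frac{1+\eta_z^2}{(1+\eta_y)^2},\qquad(1+\eta_y)\Delta Y=-\eta_{yy}|\nabla Y|^2-2\eta_{yz}\,\partial_2Y-\eta_{zz}.\tag{7.3}$$

Let $\Sigma$ be the set where $(Y,Z)$ lies in the support of $\eta$. Off $\Sigma$ we have $Y=x_1$ and $|\nabla Y|=1$. On $\Sigma$,

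$$Y\ge2,\qquad Z\ge1,\qquad\Phi(Y)^4\le e^Z,\qquad|\nabla Y|^2\le CY^{4/3}\le C\Phi(Y).\tag{7.4}$$

Define

$$b(x,\alpha)=\big(0,\ \alpha\,\omega(x_1)m(x_2)\big),\qquad f_2=-3H'(Z),$$

and determine $f_1$ from the equation $\frac12\Delta Y+f\cdot\nabla Y=-\Lambda H'(Y)$. By (7.3), both $\nabla Y$ and $\Delta Y$ are $O(1+|Y|^{2/3})$, so $f$ has the stated growth. The support of $b$ does not meet $\Sigma$. Hence, for every control $v$,

$$\mathscr L^vY=-\Lambda H'(Y),\qquad\mathscr L^vZ=-3H'(Z)+v\,\omega(Y)m(Z).\tag{7.5}$$

Set $V=H(Y)+H(Z)$. Since $|\nabla Y|=1$ wherever $H''(Y)\ne0$,

$$\mathscr L^vV=\tfrac12H''(Y)+\tfrac12H''(Z)-\Lambda H'(Y)^2-3H'(Z)^2+v\,\omega(Y)m(Z).\tag{7.6}$$

If $|Y|\ge1$, this is at most $1-\Lambda+\max m=-2$. If $|Y|<1$ and $|Z|\ge1$, it is at most $1-3=-2$. So (K4) holds with $W=V$.

Finally, let $k=2-\mathscr L^uV$, where $u\equiv0$. Then $0\le k\le\Lambda+5$, and $k\ge4$ off the square $[-1,1]^2$. Conditions (K1)–(K3) are evident, and (a) is proved.

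*Step 2. The return time under $u$.* For $t\ge0$, let

$$\Psi(t,x)=\Phi(t+H(Y))+\Phi'(t)e^{H(Z)} .$$

Then $(\partial_t+\mathscr L^u)\Psi=D_1+D_2$, where

$$D_1=\Phi'(t+H(Y))\big[1-\Lambda H'(Y)^2+\tfrac12H''(Y)\big]+\tfrac12\Phi''(t+H(Y))H'(Y)^2|\nabla Y|^2,$$

$$D_2=e^{H(Z)}\Big\{\Phi''(t)+\Phi'(t)\big[\tfrac12H''(Z)-\tfrac52H'(Z)^2\big]\Big\}.$$

By (7.1) and (7.4), and because $\Phi'$ is nondecreasing,

$$\frac{D_1}{\Phi'(t)}\le\begin{cases}7,&|Y|\le1,\\-13,&|Y|\ge1,\ x\notin\Sigma,\\Ce^{Z/2},&x\in\Sigma,\end{cases}\qquad\qquad\frac{D_2}{\Phi'(t)}\le\begin{cases}6,&|Z|\le1,\\-\frac32e^{|Z|},&|Z|\ge1.\end{cases}$$

Thus $D_1+D_2\le0$ in three cases: when $|Y|\ge1$ and $x\notin\Sigma$; when $|Y|\le1$ and $|Z|\ge2$; and when $x\in\Sigma$ and $Z$ is large. By (7.4), the remaining points form a bounded set, independent of $t$. Let $G$ contain it.

Then $\Psi(t\wedge\tau,x(t\wedge\tau))$ is a nonnegative supermartingale under $u$. So $E^u_x\Phi(\tau)\le\Psi(0,x)$, which proves (b).

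*Step 3. The pointwise condition.* Since $\Psi$ is nondecreasing in $t$, we also have

$$E^u_x\Psi(0,x(\tau\wedge\lambda_N))\le\Psi(0,x).$$

By (7.1), $V(x)/\Psi(0,x)\to0$ as $|x|\to\infty$. Therefore $E^u_x[V(x(\lambda_N));\lambda_N<\tau]\to0$, and Itô's formula yields

$$V(x)=E^u_x\Big[\int_0^\tau(k-2)\,dt+V(x(\tau))\Big].$$

Extend this identity to a full cycle and integrate with respect to $\nu_u$. This gives $\theta(u)=2$, so (1.8) holds and we may take $V^u=V$. By (7.6), $e^{u,v}=-v\,\omega(Y)m(Z)\le0$. This proves (c).

*Step 4. Failure of the condition at infinity.* Let $v\equiv1$. Fix $y_*\ge2y_0$ with $G\subset\{Y<y_*\}$. Start the process at the point with $Y=y_1>y_*$ and $Z=z_1$, where $z_1$ is a positive integer. Write $P,E$ for its law and expectation under $v$, and $Y_t,Z_t$ for its coordinates. For $s>y_1$, let $T$ be the exit time of $Y_t$ from $(y_*,s)$. Constants in this step do not depend on $y_1$, $z_1$ or $s$.

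By (7.5), $Y_{t\wedge T}+\Lambda(t\wedge T)$ is a martingale. So $ET<\infty$, $EY_{t\wedge T}\le y_1$, and

$$sP\{Y_T=s\}\ge y_1-y_*-\Lambda ET.\tag{7.7}$$

We show that $ET$ can be made much smaller than $y_1$, uniformly in $s$. Before time $T$, the process $Z_t$ has unit diffusion coefficient and the bounded drift $\beta(Z_t)$, where $\beta=-3H'+m$.

Let $\mathscr J$ be the union of all integer translates of $J$. There is a smooth function $Q_1$ of period $1$ such that

$$\tfrac12Q_1''+\beta Q_1'\le-1+CI_{\mathscr J}.$$

Indeed, on a component $[z_0,z_0']$ of the complement of $\mathscr J$, take $Q_1(z)=-e^{K(z-z_0)}$ with $K=2+2\sup|\beta|$. Then extend periodically, interpolating smoothly across $J$. Itô's formula gives

$$ET\le C+CE\int_0^TI_{\mathscr J}(Z_t)\,dt.\tag{7.8}$$

If $Z\in n+J$ and $y_*\le Y\le A_n$, then $|\eta_z|\ge Y^{2/3}$, and so $|\nabla Y|^2\ge\frac49Y^{4/3}$. Thus, before time $T$,

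$$I_{\mathscr J}(Z)\le\tfrac94Y^{-4/3}|\nabla Y|^2+I_{\{Y>A_{\lfloor Z\rfloor}\}}.\tag{7.9}$$

For the first term, note that $\mathscr L^v(Y^{2/3})\le-\frac19Y^{-4/3}|\nabla Y|^2$ on $\{Y\ge y_*\}$. Hence

$$E\int_0^TY^{-4/3}|\nabla Y|^2dt\le9y_1^{2/3}.\tag{7.10}$$

For the second term, we show that $Z_t$ grows linearly. The choice of $m$ gives $\int_{z'}^z\beta\ge3(z-z')-C$ whenever $z'\le z$. So the formula

$$Q_2'(z)=2\int_{-\infty}^z\exp\Big(-2\int_{z'}^z\beta\Big)dz'$$

defines a positive bounded function, and $\frac12Q_2''+\beta Q_2'=1$. Put $\delta=1/(2\sup Q_2')$. The martingale

$$Q_2(Z_{t\wedge T})-Q_2(z_1)-t\wedge T$$

has quadratic variation at most $t/(4\delta^2)$. On the event $\{t<T,\ Z_t<z_1+\delta t\}$, it is at most $-t/2$. By the exponential martingale inequality, that event has probability at most $e^{-\delta^2t/2}$.

Since $A_n$ is nondecreasing and $EY_{t\wedge T}\le y_1$, Markov's inequality now gives

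$$P\{t<T,\ Y_t>A_{\lfloor Z_t\rfloor}\}\le e^{-\delta^2t/2}+\frac{y_1}{A_{\lfloor z_1+\delta t\rfloor}}.$$

Integrate in $t$ and use (7.8)–(7.10). The result is

$$ET\le C\Big[1+y_1^{2/3}+y_1\sum_{n\ge z_1}\frac1{A_n}\Big].$$

By (7.2), we can choose first $z_1$ and then $y_1$ so that $y_*+\Lambda ET\le y_1/2$ for all $s>y_1$. The process does not reach $G$ by time $T$, and $V^u\ge Y$. So (7.7) yields

$$sP\{T_s<\tau\}\ge y_1/2\quad\text{for all }s>y_1 .$$

Since $v$ is stable, (1.6) fails. By Theorem 5.2, $u$ is not optimal. Q.E.D.

**Remark 1.** The example shows that (K5) cannot simply be deleted from [1, Theorem 6.1], although it is described there as avoidable. Under (K1) and (K2), both (K4) and (K5) can be replaced by (A5) for the one control being tested.

**Remark 2.** In the example, before $k$ is rescaled, $(V,2)$ is a smooth solution of the Bellman equation. The function $V$ is bounded below, the cost is bounded and near-monotone, and the minimizing selector $u$ has average cost $2$. This is a compatible pair in the sense of [5], and yet the optimal value is less than $2$. So [5, Theorem 1.1] fails for $r=2$. Its proof applies Dini's theorem to a monotone family whose limit is not known to be continuous.

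**Remark 3.** The invariant measures in the example are not tight. To see this, take $v$ with $\theta(v)<\theta(u)$, and let $v_N=v$ on $\{|x|\le N\}$ and $v_N=u$ elsewhere. By Theorem 5.1, $\theta(v_N)\ge\theta(u)$.

The laws under $v_N$ and $v$ agree up to $\lambda_N$. So, for bounded continuous $\phi$, we have $E^{v_N}_x\phi(x(t))\to E^v_x\phi(x(t))$ locally uniformly in $x$. If $\{\mu_{v_N}\}$ were tight, every weak limit would be invariant under $v$, and hence equal to $\mu_v$. Since $k$ is bounded, continuous and independent of the control, this would give $\theta(v_N)\to\theta(v)$, a contradiction.

Thus positive recurrence under every stationary control does not imply tightness of the invariant measures, contrary to the assertion in [13].

## REFERENCES

[1] H. J. Kushner, "Optimality conditions for the average cost per unit time problem with a diffusion model", LCDS Technical Report 77-1, Brown University, 1977; SIAM J. Control Optim., 16, 1978, pp. 330–346.

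[2] V. S. Borkar, M. K. Ghosh, "Ergodic control of multidimensional diffusions", I: SIAM J. Control Optim., 26, 1988, pp. 112–126; II: Appl. Math. Optim., 21, 1990, pp. 191–220.

[3] A. Arapostathis, V. S. Borkar, M. K. Ghosh, *Ergodic Control of Diffusion Processes*, Cambridge University Press, Cambridge, 2012.

[4] A. Arapostathis, A. Biswas, G. Pang, "Ergodic control of multi-class M/M/N+M queues in the Halfin–Whitt regime", Ann. Appl. Probab., 25, 2015, pp. 3511–3570.

[5] A. Arapostathis, "On the non-uniqueness of solutions to the average cost HJB for controlled diffusions with near-monotone costs", arXiv:1309.6307, 2013.

[6] J. Azéma, R. F. Gundy, M. Yor, "Sur l'intégrabilité uniforme des martingales continues", Séminaire de Probabilités XIV, Lecture Notes in Math. 784, Springer, Berlin, 1980, pp. 53–61.

[7] L. Fisher, S. M. Ross, "An example in denumerable decision processes", Ann. Math. Statist., 39, 1968, pp. 674–675.

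[8] R. Douc, G. Fort, A. Guillin, "Subgeometric rates of convergence of f-ergodic strong Markov processes", Stochastic Process. Appl., 119, 2009, pp. 897–923.

[9] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, Berlin, 1979.

[10] N. V. Krylov, *Controlled Diffusion Processes*, Springer, New York, 1980.

[11] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[12] R. Z. Khasminskii, "Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations", Theory Probab. Appl., 5, 1960, pp. 179–196.

[13] A. Arapostathis, V. S. Borkar, "Uniform recurrence properties of controlled diffusions and applications to optimal control", SIAM J. Control Optim., 48, 2010, pp. 4181–4223.
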